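# Undiscounted Bandit Problems in Information Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Keller and Rady's characterization of Markov perfect equilibria in undiscounted two-armed bandit games with a background signal. Under their separability condition, read as a well-posed martingale problem, the players control only the speed at which beliefs move. A change of clock turns each best-response problem into the pointwise minimization of a ratio, so no Bellman equation is needed. The proof covers all Borel Markov profiles, symmetric or not. It identifies equilibrium actions outside a set of beliefs in which no time is spent, provided that payoffs are finite or are compared at equal amounts of information. An example with a normal prior shows that some such proviso is needed.

KEYWORDS: Strategic Experimentation, Two-Armed Bandit, Markov Perfect Equilibrium, Time Change.

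*JEL* CLASSIFICATION NUMBERS: C73, D83.

# Introduction

We revisit the experimentation game of Keller and Rady (2010), in which players who do not discount the future learn about a risky arm from one another and from a free signal. The main result of that paper is that, under a separability condition, Markov equilibrium actions are characterized by two posterior means: that of the risky payoff and that of the full-information payoff. The process that generates payoffs plays no role.

The existing arguments use dynamic programming. Bolton and Harris (2000) treat Brownian payoffs with a two-point prior. Keller and Rady (2010) rearrange the Bellman equation in general, leaving aside the regularity of the value function and the verification of optimality. Keller and Rady (2020) supply a verification for Lévy payoffs and finite priors, confined to Lipschitz strategies and the symmetric equilibrium. It requires exponential convergence of beliefs, viscosity sub- and supersolution properties, and a comparison principle for integro-differential equations.

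We measure time by the amount of information gathered. On this clock, beliefs have the same law whatever the players do, so each player simply minimizes her current regret per unit of information. The proof consists of Lemma 1 and the two paragraphs that follow the Theorem. It uses optional sampling, a change of variable and the sign of one derivative. The same change of clock constructs the beliefs generated by discontinuous strategies in any dimension, which asymmetric equilibria require.

A rigorous statement has to settle three points that the original leaves implicit. First, we read separability as a condition on an operator that determines the law of beliefs. Second, actions are unrestricted on sets of beliefs in which no time is spent. Third, the equilibrium conditions are always sufficient, but for their necessity we need either finite payoffs or a comparison of payoffs on the information clock. Equilibrium payoffs are finite for Lévy payoffs with finitely many types. For Brownian payoffs with a normal prior, every payoff is $-\infty$.

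The ingredients are not new. The ratio that we minimize, the incentive to experiment and the list of equilibrium action profiles come from Bolton and Harris (2000). Lemma 1 is a standard time-change fact, going back to Volkonskii (1958); see Ethier and Kurtz (1986, Chapter 6). We prove it in full. Keller and Rady (2020) use a change of speed to compute the generator of beliefs. Time changes are also familiar in bandit theory (El Karoui and Karatzas, 1994), and single agents who control the speed of learning appear in Moscarini and Smith (2001) and Campbell, Gaitsgori and Groenewald (2025). What we have not seen elsewhere is the use of the time change on the players' objectives, in place of the Bellman equation, to characterize the equilibria of this game.

Section 1 describes the game and changes the clock. Section 2, which the main proof does not use, treats the five separable examples of Keller and Rady (2010) together. Section 3 derives the efficient policy and the equilibria, and Section 4 concludes. The Appendix deals with the normal prior.

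## 1 The Game in Information Time

At each time $t\ge0$, player $n\in\{1,\dots,N\}$ puts a share $k_{n,t}\in[0,1]$ of her resource on a risky arm with unknown mean flow $\mu$. The rest goes to a safe arm with known flow $s$. Actions and outcomes are public, and a free signal carries as much information as $k_0>0$ units on the risky arm. We write $K_t=\sum_{n=1}^N k_{n,t}$.

The common belief is summarized by a state $\pi$ in a separable metric space. Let $m(\pi)$ and $f(\pi)$ be the means of $\mu$ and $s\vee\mu$ under this belief. These are finite Borel functions with $f\ge s\vee m$, and $m(\pi_t)$ and $f(\pi_t)$ are martingales. The *flow regret* of action $k$ and the payoff of player $n$ are

$$
c(\pi,k)=f(\pi)-(1-k)s-k\,m(\pi)\ \ge 0,\qquad u_n=-\mathrm E\int_0^\infty c(\pi_t,k_{n,t})\,dt\ \in[-\infty,0]. \tag{1}
$$

The *information clock* is

$$
A_t=\int_0^t (k_0+K_r)\,dr .
$$

Its speed lies between $k_0$ and $k_0+N$, so it has a continuous, strictly increasing inverse $T_\tau\le\tau/k_0$.

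Separability says that the expected change in a function $v$ of the state is $(k_0+K_t)\,Dv(\pi_t)\,dt$, for an operator $D$ that does not depend on the actions. We make this precise in the usual way.

**Separability.** *There is an operator $D$, mapping a class of bounded continuous functions $v$ to bounded Borel functions, such that the law of motion of the state is given by the requirement that*

$$
v(\pi_t)-\int_0^t Dv(\pi_r)\,dA_r\quad\text{is a martingale for every } v. \tag{2}
$$

*At unit speed ($A_t=t$), this determines exactly one law $\mathrm P_\pi$ on càdlàg paths starting from each state $\pi$.*

The last sentence asks only that (2) define the belief process when everybody plays safe.

A *play* from $\pi$ consists of an adapted càdlàg state process starting at $\pi$ and progressively measurable actions that together obey (2). A *Markov profile* $\kappa=(\kappa_1,\dots,\kappa_N)$ consists of Borel maps from states to $[0,1]$. It generates a play if $k_{n,t}=\kappa_n(\pi_t)$ for all $n$. (Using the left limit of $\pi_t$ instead would alter actions at only countably many times.)

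**Lemma 1.** *Assume separability.*

*(i) In every play from $\pi$, the process $X_\tau=\pi_{T_\tau}$ has law $\mathrm P_\pi$.*

*(ii) Every Markov profile generates a play from $\pi$, and this play is unique in law.*

PROOF: (i) Each $T_\tau$ is a bounded stopping time. By optional sampling in (2) and a change of variable, $v(X_\tau)-\int_0^\tau Dv(X_r)\,dr$ is a martingale. This is (2) at unit speed.

(ii) Take $X$ with law $\mathrm P_\pi$, set

$$
T_\tau=\int_0^\tau\frac{dr}{k_0+\sum_n\kappa_n(X_r)},
$$

let $A$ be the inverse of $T$, and put $\pi_t=X_{A_t}$. Then $dA_t=[k_0+\sum_n\kappa_n(\pi_t)]\,dt$. Each $A_t$ is a bounded stopping time for $X$, so optional sampling gives (2). Any play generated by $\kappa$ is recovered from its own $X$ by these formulas, so uniqueness follows from (i). ∎

Let $R_n(\tau)$ be player $n$'s expected regret until the information clock reads $\tau\le\infty$. Substituting $r=A_t$ gives

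$$
R_n(\tau)=\mathrm E\int_0^{T_\tau}c(\pi_t,k_{n,t})\,dt=\mathrm E\int_0^\tau\frac{c(X_r,k_{n,T_r})}{k_0+K_{T_r}}\,dr. \tag{3}
$$

Thus $u_n=-R_n(\infty)$. For finite $\tau$, $R_n(\tau)$ is finite, because $T_\tau\le\tau/k_0$ and $c\le 2f-s-m$, whose expectation is constant over time.

We call a Borel set of states *negligible* if, under every $\mathrm P_\pi$, the process $X$ almost surely spends zero time in it. By Lemma 1, these are exactly the sets in which beliefs almost surely spend zero time in every play.

## 2 Examples

Separability enters the proof of the Theorem only through Lemma 1. In the examples of Keller and Rady (2010), it is quickest to obtain the conclusions of that lemma directly, by applying its argument to the observations. No generator has to be computed.

### 2.1 Lévy payoffs, general prior

Nature draws a type $\theta=(\lambda,\nu)$. Given $\theta$, the risky arm yields a Lévy process with drift $\lambda$, known volatility $\sigma$, finite Lévy measure $\nu$ and mean $\mu$ per unit of time. Its characteristic function at time $1$ is $e^{\psi_\theta(\xi)}$. We assume that $\mathrm E|\mu|<\infty$, that the measures $\nu$ have densities $\phi_\theta$ with respect to a common finite measure, and that $\lambda=0$ if $\sigma=0$. This includes the Brownian, Poisson and Lévy examples with discrete priors, the Brownian example with a normal prior, and the Poisson example with a Gamma prior.

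Given $\theta$, source $n\in\{0,\dots,N\}$ has local characteristics $k_{n,t}(\lambda,\sigma^2,\nu)$, where source $0$ is the free signal. The sources have orthogonal Brownian parts and no common jumps. Their sum $Y$ therefore has characteristics $(\lambda,\sigma^2,\nu)\,dA_t$. Bayes' rule weights the prior by the product of the sources' likelihoods, which is proportional to

$$
\exp\Big\{\sigma^{-2}\big(\lambda Y^c_t-\tfrac12\lambda^2A_t\big)-\nu(\mathbb R)A_t\Big\}\prod_{r\le t:\ \Delta Y_r\ne0}\phi_\theta(\Delta Y_r).
$$

Here $Y^c$ is $Y$ less its jumps, and the term in $\sigma^{-2}$ is absent if $\sigma=0$. Hence $X$ is a function of the path $W_\tau=Y_{T_\tau}$, and it is the same function in every play.

Given $\theta$, Itô's formula shows that $\exp\{i\xi Y_t-\psi_\theta(\xi)A_t\}$ is a local martingale. It is bounded on bounded intervals, so it is a martingale. By optional sampling, so is $\exp\{i\xi W_\tau-\psi_\theta(\xi)\tau\}$, for every real $\xi$. This says that $W$ is a Lévy process with exponent $\psi_\theta$, whatever the players do, and part (i) of Lemma 1 follows.

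For part (ii), start from $\theta$, $W$ and the associated posterior $X$. Define $A$ as in the proof of the lemma and put $Y_t=W_{A_t}$.¹ Uniqueness follows from (i) as before.

> ¹ To recover the individual sources, give each jump of $Y$ to source $n$ with probability $a_n=k_n/(k_0+K)$, using the actions just before the jump. Give that source the continuous part $a_n\,dY^c+\sigma\big(\sqrt{k_n}\,dB_n-a_n\sum_{j=0}^N\sqrt{k_j}\,dB_j\big)$, where the $B_j$ are independent auxiliary Wiener processes. The sources then have the required characteristics, and the added noise carries no information about $\theta$.

### 2.2 Lévy payoffs, finite prior

With finitely many types, a player can secure a finite payoff against any opponents. Choosing the myopically better arm has flow regret $w=\min\{f-s,\,f-m\}$. By (3), it is enough to show that $\int_0^\infty\mathrm E\,w(X_\tau)\,d\tau<\infty$.

Let $\pi_i$ be the probability of type $i$ and $\mu_i$ its mean flow. A minimum is at most a geometric mean, so

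$$
w(\pi)\le \max_\ell|\mu_\ell-s|\sum_{\mu_j<s<\mu_i}\sqrt{\pi_i\pi_j}.
$$

Let $Q_i$ be the law of $W$ on $[0,\tau]$ under type $i$. By Bayes' rule,

$$
\mathrm E\sqrt{X_{i,\tau}X_{j,\tau}}=\sqrt{\pi_i\pi_j}\,\rho_{ij}(\tau),\qquad \rho_{ij}(\tau)=\int\sqrt{dQ_i\,dQ_j}\ \le 1 .
$$

Independent and stationary increments give $\rho_{ij}(\tau+\tau')=\rho_{ij}(\tau)\rho_{ij}(\tau')$. Since the two laws differ, $\rho_{ij}(1)<1$. So $\rho_{ij}$ decays geometrically, and the integral is finite.

## 3 Efficiency and Equilibrium

By (3), every problem in this section comes down to minimizing a ratio

$$
g(\pi,k,q)=\frac{c(\pi,k)}{q+k}
$$

over $k\in[0,1]$, for some $q>0$. Its derivative is

$$
\frac{\partial g}{\partial k}=-\frac{b(\pi,q)}{(q+k)^2},\qquad b(\pi,q)=f(\pi)-s-q\,[s-m(\pi)]. \tag{4}
$$

Bolton and Harris's *incentive to experiment* is $I=(f-s)/(s-m)$ if $m<s$, and $I=\infty$ otherwise. If $m=f=s$, the arms are known to be equally good, regret is zero and every action is optimal. No condition below is meant to restrict actions at such states. At all other states, $b$ has the sign of $I-q$. So $g$ is strictly increasing in $k$ if $I<q$, constant if $I=q$, and strictly decreasing if $I>q$.

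### 3.1 Cooperation

Averaged over the players, the last integrand in (3) is $N^{-1}g(X_r,K/N,k_0/N)$. No policy affects the law of $X$, so a policy that minimizes this expression at each state is optimal. It is therefore efficient to set $K=0$ where $I<k_0/N$ and $K=N$ where $I>k_0/N$, with any $K$ where $I=k_0/N$.

### 3.2 Best responses

Now let $N\ge2$. Given a Markov profile $\kappa$, write $q_n(\pi)=k_0+\sum_{i\ne n}\kappa_i(\pi)$. When the others follow $\kappa$ and player $n$ takes action $k$, her integrand in (3) is $g(X_r,k,q_n(X_r))$. By (4), her strategy minimizes this ratio at $\pi$ if and only if

$$
\kappa_n(\pi)\ \begin{cases}=0&\text{if } I(\pi)<q_n(\pi),\\ \in[0,1]&\text{if } I(\pi)=q_n(\pi),\\ =1&\text{if } I(\pi)>q_n(\pi).\end{cases} \tag{5}
$$

The profile is a *Markov perfect equilibrium* (MPE) if there is no initial state at which a player can raise $u_n$ by switching to another Markov strategy.

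To rank infinite regrets as well, we call $\kappa$ a *catching-up equilibrium in information time* if

$$
\liminf_{\tau\to\infty}\,[R_n'(\tau)-R_n(\tau)]\ge0
$$

for every player, initial state and Markov deviation, where the prime refers to the deviation. For a profile with finite payoffs, the two notions coincide.

**Theorem.** *Assume separability, or the model of Section 2.1, and let $\kappa$ be a Markov profile.*

*(a) If (5) holds for every player outside a negligible set, then $\kappa$ is both an MPE and a catching-up equilibrium in information time. Non-Markov deviations are unprofitable too.*

*(b) Conversely, if $\kappa$ is an MPE with finite payoffs, or a catching-up equilibrium in information time, then (5) holds for every player outside a negligible set. If in addition $m$, $f$ and $\kappa$ are continuous, then (5) holds at every state.*

PROOF: (a) Let $\gamma(\pi)=g(\pi,\kappa_n(\pi),q_n(\pi))$. However player $n$ deviates, $X$ has law $\mathrm P_\pi$ by Lemma 1. By (5), her integrand in (3) is almost surely at least $\gamma(X_r)$ for almost all $r$. Hence, for all $\tau\le\infty$,

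$$
R_n'(\tau)\ \ge\ \mathrm E_\pi\int_0^\tau\gamma(X_r)\,dr\ =\ R_n(\tau).
$$

(b) Let $B$ be the set of states where (5) fails for player $n$. Let her deviate to

$$
\kappa_n'(\pi)=\kappa_n(\pi)+b(\pi,q_n(\pi)),\quad\text{truncated to }[0,1], \tag{6}
$$

and let $\gamma'$ be the resulting ratio. This changes her action exactly on $B$, where (4) gives $\gamma'<\gamma$. By Lemma 1 and (3), for finite $\tau$,

$$
R_n(\tau)-R_n'(\tau)=\mathrm E_\pi\int_0^\tau(\gamma-\gamma')(X_r)\,dr .
$$

This gain is nonnegative and nondecreasing in $\tau$. Under either hypothesis its limit is at most zero, so it vanishes for every $\pi$. Thus $B$ is negligible. In the continuous case, $B=\{\kappa_n'\ne\kappa_n\}$ is open. A right-continuous path that starts in an open set spends positive time there, so $B$ is empty. ∎

The qualifications in (b) cannot simply be dropped. With Brownian payoffs and a two-point prior, any single interior belief is negligible, so by (a) the actions there are arbitrary. With Brownian payoffs and a normal prior, all payoffs are $-\infty$, so every profile is trivially an MPE. The Appendix proves this, and shows that the characterization also fails there if catching up is measured in calendar time.

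*Remark.* Keller and Rady (2010) impose separability on payoff functions. They take for granted that these lie in the domain of $D$ and satisfy $(k_0+K)Du_n=c$, that is, $Du_n=\gamma$. Suppose one grants that plays exist, and that this equation and (2) hold for all finite payoff functions. Then Lemma 1 and the uniqueness of $\mathrm P_\pi$ can be bypassed. Take two Markov profiles with ratios $\gamma_1\le\gamma_2$ and payoff functions $U_1,U_2$ for player $n$, where $U_2$ is finite. Apply (2) to $U_2\le0$ along the play of the *first* profile:

$$
U_2(\pi)\le-\mathrm E\int_0^t\gamma_2(\pi_r)\,dA_r\le-\mathrm E\int_0^t\gamma_1(\pi_r)\,dA_r\ \longrightarrow\ U_1(\pi)\qquad(t\to\infty).
$$

So a strategy that obeys (5) everywhere is at least as good as any Markov deviation with a finite payoff function. In an MPE with finite payoffs, the deviation (6) is at least as good as $\kappa_n$, hence exactly as good. Applying $D$ to the common payoff function gives $\gamma'=\gamma$, so (5) holds everywhere. The Theorem itself needs no such premise about payoff functions.

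### 3.3 The set of equilibria

It remains to solve the $N$ conditions (5) at a given state. Put $x=k_0+K-I$. Then $I-q_n=k_n-x$, so (5) says that *any action below $x$ is $0$, and any action above $x$ is $1$*.

Suppose that $\ell$ players choose $1$, that $j$ players choose interior actions, and that the rest choose $0$. All interior actions must equal $x$. If there are any, then $0<x<1$ and the other players satisfy (5) automatically. If there are none, a player at $1$ needs $x\le1$ and a player at $0$ needs $x\ge0$. The solutions are therefore exactly the following:

- $j=0$ and $k_0+\ell-1\le I\le k_0+\ell$, with no lower bound if $\ell=0$ and no upper bound if $\ell=N$;
- $j\ge1$, the interior players share an action $k\in(0,1)$, and $I=k_0+\ell+(j-1)k$.

The possibilities $j=0$, $j=1$ and $j\ge2$ are Cases 1, 2 and 3 of Keller and Rady (2010). The list depends on the state only through $I$, and hence only through $m$ and $f$. Its one symmetric solution is²

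$$
\kappa^\dagger(\pi)=\frac{I(\pi)-k_0}{N-1},\quad\text{truncated to }[0,1].
$$

Every solution has $K<N$ on the set $\{k_0/N<I<k_0+N-1\}$, where the cooperative strictly prefers $K=N$. So an MPE with finite payoffs is inefficient at every initial state from which $X$ spends positive expected time in this set. If $m$ and $f$ are continuous, the set is open, and each of its states has this property.

> ² With finitely many types, none of mean $s$, this also yields the proposition of Keller and Rady (2020), in which all strategies must be Lipschitz. The function $\kappa^\dagger$ is Lipschitz on the simplex, being locally Lipschitz where $m<s$ and equal to $1$ near any belief with $m\ge s$. Its flow regret is at most $(1+1/k_0)w$, so equilibrium payoffs are finite by Section 2.2. Finally, the deviation (6) is Lipschitz whenever $\kappa$ is.

### 3.4 The best equilibrium

Let $y=I-k_0$, so that $K=y+x$. We look for the solution of (5) with the largest $K$. If $y<0$, only $K=0$ is possible. If $y\ge N-1$, then $K=N$ is possible. In between, let $h=\lfloor y\rfloor+1$.

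Solutions with $j\le1$ have $K\le h$, and $h$ players choosing $1$ attain this bound. Solutions with $j\ge2$ have $y=\ell+(j-1)x<\ell+j-1$. Hence $\ell+j-1\ge h$ and $y\ge hx$, which gives $K\le y+y/h$. This bound is attained by $h+1$ players choosing $y/h$. The largest intensity is thus $\max\{h,\ y+y/h\}$.

Assigning these roles in the order of the players' indices gives a Borel profile, which is an MPE by part (a) of the Theorem. Where $I\le k_0/N$, every solution has $K=0$. Elsewhere, the average ratio of Section 3.1 decreases in $K$. By part (b) and (3), this profile yields, at every initial state, at least the average payoff of any MPE with finite payoffs.

## 4 Concluding Remarks

Separability means that the players choose how fast they learn, but not the path that their beliefs take. The payoff-generating process determines the law of that path, and with it the equilibrium payoffs and the negligible sets. It does not enter the ratio in (3), and so it does not enter (5).

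The proof also shows where its scope ends. With discounting, the integrand in (3) acquires a factor that depends on $T_r$, and hence on past actions. With state-switching, part of the motion of beliefs runs on calendar time, so the law of $X$ depends on the actions.

## Appendix: Brownian payoffs, normal prior

This appendix is not needed for the Theorem. For $N\ge2$, we show that all payoffs (1) equal $-\infty$, and that the symmetric profile $\kappa^\dagger$ fails the catching-up test in calendar time. Throughout, $t$ is large, and $\delta$ denotes positive constants that do not depend on $t$.

Normalize $s=0$ and $\sigma=1$. At information time $\tau$, the posterior precision is $p_\tau=p_0+\tau$, and the posterior mean satisfies $dm_\tau=p_\tau^{-1}dZ_\tau$ for a Wiener process $Z$. Put $z=m\sqrt p$ and $F(z)=\mathrm E(z+Z_1)^+>z^+$. Then

$$
w=\frac{F(z)-z^+}{\sqrt p},\qquad I=\frac{F(z)}{-z}\quad\text{for }z<0.
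$$

As $I$ runs continuously from $0$ to $\infty$ on $z<0$, there is a nondegenerate compact interval $J$ on which $k_0<I<k_0+N-1$. Let $G_t$ be the event that $z_\tau\in J$ throughout the window $k_0t/2\le\tau\le(k_0+N)t$.

We claim that $\Pr(G_t)\ge\delta t^{-1/2}$. At the start of the window, $m_\tau$ has a density that is bounded below near $0$, uniformly in $t$. So $z_\tau$ lies in the middle third of $J$ with probability at least $\delta t^{-1/2}$. On the time scale $\log p$, the process $z$ is a diffusion with drift $z/2$ and unit volatility, and the window has bounded length. From the middle third, therefore, $z$ stays in $J$ with probability at least $\delta$. This proves the claim.

**Payoffs are infinite.** On $G_t$ we have $w(X_\tau)\ge\delta t^{-1/2}$ throughout the window. Each window thus contributes at least $\delta$ to $\mathrm E\int_0^\infty w(X_\tau)\,d\tau$, and there are infinitely many disjoint windows. The last integrand in (3) is at least $w/(k_0+N)$, so every payoff is $-\infty$.

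**Catching up fails in calendar time.** Let player 1 deviate from $\kappa^\dagger$ by playing safe whenever $z\in J$. There $I=q_1$, so her ratio $\gamma$ is unchanged. Build both plays from the same $X$, marking the deviation with primes. The deviation slows the information clock, so

$$
k_0t\le A_t'\le A_t\le(k_0+N)t .
$$

While $z\in J$, the nondecreasing difference $T'_\tau-T_\tau$ grows at a rate of at least $\delta$. On $G_t$, this happens throughout $[k_0t/2,\,k_0t]$, and so

$$
\frac{A_t-A_t'}{k_0}\ \ge\ T_{A_t}-T_{A_t'}\ =\ T'_{A_t'}-T_{A_t'}\ \ge\ \delta t .
$$

Since $\gamma\ge w/(k_0+N)$, the regret that the deviation saves by calendar time $t$ is

$$
\mathrm E\int_{A_t'}^{A_t}\gamma(X_\tau)\,d\tau\ \ge\ \delta\; t^{-1/2}\cdot t\cdot t^{-1/2}\ =\ \delta .
$$

The deviation therefore stays ahead by a fixed amount at all large calendar times.
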